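# The quadrivariate Attouch–Brezis theorem from the linear open mapping theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Simons's formula for the conjugate of a generalized partial inf–convolution of two proper, convex lower semicontinuous functions on products of real Banach spaces, under his closed subspace condition. The only theorems quoted are the Hahn–Banach theorem and the open mapping theorem for linear operators.

## 0. Introduction

In [9, Theorem 3], Simons computed the conjugate of the function
$$(x,u)\mapsto \inf_{v}\big[f(x,u-Bv)+g(Ax,v)\big].$$
Here $f$ and $g$ are proper, convex and lower semicontinuous on products of Banach spaces, $A$ and $B$ are bounded linear maps, and a certain cone built from the domains of $f$ and $g$ is assumed to be a closed subspace. His formula unifies results of Simons–Zălinescu [13] and Voisei–Zălinescu [14], and it underlies the calculus of strongly representable multifunctions in [9]. Our aim is to give a simpler proof of it, with no additional hypothesis.

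The proofs that we know are of two kinds. Those in [9] and [12] quote a version of the Attouch–Brezis theorem [2], which is where the analytic difficulty lies. Those in [10] and [11] start further back, and also cover more general spaces. They first show that the linear image of a sublevel set is a relative neighborhood of $0$, then convert this into a norm or seminorm estimate, and finally apply a sandwich form of the Hahn–Banach theorem. The first of these steps is a convex open mapping theorem of Robinson–Ursescu type. It requires Baire's theorem and successive approximation to be reworked for convex sets (see [7, Lemma 1] and [11, Lemma 19 and Theorem 20]). The treatment of Fenchel duality in Borwein–Zhu [3] also goes through such a neighborhood.

We dispense with the convex open mapping theorem, the sublevel sets and the estimate. Instead, we replace the points of the domain of a convex function by summable weights on that domain. By Jensen's inequality, this turns the problem into a *linear* one on a weighted $\ell^1$ space. The algebraic Hahn–Banach theorem then gives a multiplier, whose slack is a positive functional on $\ell^1$. Such a functional is automatically continuous, and the ordinary open mapping theorem transfers this continuity to the multiplier.

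The ingredients are classical. Our use of the Hahn–Banach theorem is the argument behind M. Riesz's extension theorem for positive functionals [6], and a related sublinear functional appears in [11, Theorem 4]. The continuity of positive functionals on a Banach lattice is standard [1]. Series of convex combinations go back at least to Jameson [4]. Mapping $\ell^1$ of a set onto a Banach space is an old device, used for instance by Nygaard [5]. What we have not seen elsewhere is the combination of these ideas as a proof of Attouch–Brezis duality.

In Section 1, we carry out this argument in Theorem 2, and obtain Simons's theorem from it as Theorem 3. The statement of Theorem 2 is known (see [15, Theorem 2.7.1] and [11, Theorems 7 and 20]), and the substitution leading to Theorem 3 is essentially that of [11, Theorem 13]. Our contribution is the proof of Theorem 2. In Section 2, which is not needed for Theorem 3, we deduce the second quadrivariate theorem of [9] and the Attouch–Brezis theorem itself, and comment on the method.

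## 1. The first quadrivariate theorem

All spaces are real. We denote by $\mathcal{PCLSC}(E)$ the class of proper, convex lower semicontinuous functions $E\to\,]-\infty,\infty]$, by $\mathcal L(E,F)$ the bounded linear maps $E\to F$, and by $A^{\mathbf T}$ the adjoint of $A$. For any $h\colon E\to[-\infty,\infty]$, we put $h^*(x^*):=\sup_{x\in E}[\langle x,x^*\rangle-h(x)]$. The following textbook facts are all that we shall quote; see Rudin [8, Theorems 3.2, 3.6 and 2.11].

**Theorem 1.** (a) *Every real–valued sublinear functional on a vector space dominates a linear functional.*

(b) *Every continuous linear functional on a subspace of a normed space has a continuous linear extension to the whole space.*

(c) *Every bounded linear map of one Banach space onto another is open.*

**Theorem 2.** *Let $P$ and $Y$ be Banach spaces, $Q\in\mathcal L(P,Y)$ and $\varphi\in\mathcal{PCLSC}(P)$. Assume that $L:=\bigcup_{\lambda>0}\lambda\,Q(\operatorname{dom}\varphi)$ is a closed subspace of $Y$. Then*
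$$\sup_{Qp=0}\big[-\varphi(p)\big]=\min_{y^*\in Y^*}\ \sup_{p\in P}\big[\langle Qp,y^*\rangle-\varphi(p)\big].\tag{2.1}$$

**Proof.** Call the left side $\gamma$. For each $y^*$, the supremum on the right is at least $\gamma$, so there is nothing more to prove if $\gamma=\infty$. Since $0\in L$, we have $\gamma>-\infty$. Replacing $\varphi$ by $\varphi+\gamma$, we may therefore assume that $\varphi\ge0$ on $\ker Q$, and we must find $y^*\in Y^*$ with $y^*\circ Q\le\varphi$ on $\operatorname{dom}\varphi$.

Let $Z$ be the weighted $\ell^1$ space of all functions $a\colon\operatorname{dom}\varphi\to\mathbb R$ for which
$$\|a\|:=\sum_p|a(p)|\big(1+\|p\|+|\varphi(p)|\big)<\infty .$$
This is a Banach space, which we order pointwise. Since $L$ is a closed subspace, the formulae
$$Ra:=\sum_p a(p)\,Qp\qquad\text{and}\qquad c(a):=\sum_p a(p)\,\varphi(p)$$
define $R\in\mathcal L(Z,L)$ and $c\in Z^*$. If $e_p$ is the unit mass at $p$, then $R(\lambda e_p)=\lambda Qp$. Thus $R$ maps $\{a\in Z\colon a\ge0\}$ onto $L$. We claim that
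$$a\ge0\ \text{ and }\ Ra=0\quad\Longrightarrow\quad c(a)\ge0.\tag{2.2}$$
By homogeneity, we may take $\sum_p a(p)=1$. Let $b:=\sum_p a(p)\,p\in P$. The point $(b,c(a))=\sum_p a(p)\,(p,\varphi(p))$ is the limit of its normalized partial sums, so it lies in the closed convex set $\operatorname{epi}\varphi$. Since $Qb=Ra=0$, we get $c(a)\ge\varphi(b)\ge0$, which proves (2.2).

For $y\in L$, put
$$S(y):=\inf\{c(a)\colon\ a\ge0,\ Ra=y\}<\infty .$$
If we choose $a'\ge0$ with $Ra'=-y$, then (2.2) gives $S(y)\ge-c(a')$, so $S$ is real–valued. It is sublinear because $R$ and $c$ are linear. By Theorem 1(a), there is a linear functional $\ell\le S$ on $L$. The linear functional $\psi:=c-\ell\circ R$ then satisfies
$$a\ge0\quad\Longrightarrow\quad\psi(a)\ge0.\tag{2.3}$$

If $\psi$ were discontinuous, there would be $a_n\in Z$ with $\|a_n\|\le2^{-n}$ and $\psi(a_n)\ge n$. Then $a:=\sum_n|a_n|\in Z$ would satisfy $a\ge a_n$, and (2.3) would give $\psi(a)\ge n$ for every $n$, which is absurd. So $\psi$ is continuous, and hence so is $\ell\circ R=c-\psi$. By Theorem 1(c), $R\colon Z\to L$ is an open surjection, and therefore $\ell$ is continuous. Extend $\ell$ to $y^*\in Y^*$ by Theorem 1(b). Taking $a=e_p$ in (2.3) gives $\langle Qp,y^*\rangle\le\varphi(p)$ for every $p\in\operatorname{dom}\varphi$, as required. $\square$

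The next result is [9, Theorem 3]. That theorem also assumes that the spaces are nonzero and that $h>-\infty$, but we need neither assumption. The symbols $\pi_X$, $\pi_Y$ and $\pi_W$ denote projections onto the indicated factors. The data are arranged as follows.

$$\begin{array}{ccccccc} & & X & \xrightarrow{\ A\ } & Y & & \\ {[-\infty,\infty]} & \xleftarrow{\ f,\,h\ } & \times & & \times & \xrightarrow{\ g\ } & ]-\infty,\infty] \\ & & U & \xleftarrow{\ B\ } & V & & \end{array}$$

**Theorem 3.** *Suppose that $X$, $Y$, $U$, $V$ are Banach spaces, $A\in\mathcal L(X,Y)$, $B\in\mathcal L(V,U)$, $f\in\mathcal{PCLSC}(X\times U)$ and $g\in\mathcal{PCLSC}(Y\times V)$, and that*
$$\textstyle\bigcup_{\lambda>0}\lambda\big[\pi_Y\operatorname{dom}g-A(\pi_X\operatorname{dom}f)\big]\ \text{ is a closed subspace of }Y.\tag{3.1}$$
*Define $h$ on $X\times U$ by $h(x,u):=\inf_{v\in V}\big[f(x,u-Bv)+g(Ax,v)\big]$. Then, for every $(x_0^*,u_0^*)\in X^*\times U^*$,*
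$$h^*(x_0^*,u_0^*)=\min_{y^*\in Y^*}\big[f^*(x_0^*-A^{\mathbf T}y^*,u_0^*)+g^*(y^*,B^{\mathbf T}u_0^*)\big].$$

**Proof.** On $P:=X\times U\times Y\times V$, let $Q(x,u,y,v):=y-Ax$ and
$$\varphi(x,u,y,v):=f(x,u)+g(y,v)-\langle x,x_0^*\rangle-\langle u+Bv,u_0^*\rangle .$$
Then $\varphi\in\mathcal{PCLSC}(P)$ and $Q(\operatorname{dom}\varphi)=\pi_Y\operatorname{dom}g-A(\pi_X\operatorname{dom}f)$, so Theorem 2 applies by (3.1). Substituting $u+Bv$ for $u$ in the definition of $h^*$, we find that
$$h^*(x_0^*,u_0^*)=\sup_{x,u,v}\big[\langle x,x_0^*\rangle+\langle u+Bv,u_0^*\rangle-f(x,u)-g(Ax,v)\big],$$
which is the left side of (2.1). On the right side, the variables separate:
$$\begin{aligned}\langle Qp,y^*\rangle-\varphi(p)={}&\big[\langle x,x_0^*-A^{\mathbf T}y^*\rangle+\langle u,u_0^*\rangle-f(x,u)\big]\\&+\big[\langle y,y^*\rangle+\langle v,B^{\mathbf T}u_0^*\rangle-g(y,v)\big].\end{aligned}$$
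The supremum of this over $p=(x,u,y,v)\in P$ is $f^*(x_0^*-A^{\mathbf T}y^*,u_0^*)+g^*(y^*,B^{\mathbf T}u_0^*)$. So (2.1) is the required formula. $\square$

## 2. The second quadrivariate theorem and the Attouch–Brezis theorem

Another choice of $Q$ and $\varphi$ gives [9, Theorem 21]. As in [10, Theorem 6], we assert attainment only where $h^*$ is finite, since otherwise the constraint set can be empty.

**Theorem 4.** *Suppose that $X$, $W$, $U$, $T$ are Banach spaces, $C\in\mathcal L(X,W)$, $D\in\mathcal L(T,U)$ and $k\in\mathcal{PCLSC}(W\times T)$, and that $\bigcup_{\lambda>0}\lambda\big[\pi_W\operatorname{dom}k-C(X)\big]$ is a closed subspace of $W$. Define $h$ on $X\times U$ by $h(x,u):=\inf\{k(Cx,t)\colon Dt=u\}$, with the convention $\inf\emptyset=\infty$. Then, for every $(x_0^*,u_0^*)\in X^*\times U^*$,*
$$h^*(x_0^*,u_0^*)=\inf\big\{k^*(w^*,D^{\mathbf T}u_0^*)\colon\ w^*\in W^*,\ C^{\mathbf T}w^*=x_0^*\big\},$$
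*and the infimum is attained whenever it is finite.*

**Proof.** Apply Theorem 2 on $X\times W\times T$, with $Q(x,w,t):=w-Cx$ and
$$\varphi(x,w,t):=k(w,t)-\langle x,x_0^*\rangle-\langle Dt,u_0^*\rangle .$$
Here $Q(\operatorname{dom}\varphi)=\pi_W\operatorname{dom}k-C(X)$, and the left side of (2.1) is $h^*(x_0^*,u_0^*)$. For $w^*\in W^*$, the supremum on the right is $k^*(w^*,D^{\mathbf T}u_0^*)$ if $C^{\mathbf T}w^*=x_0^*$, and is $\infty$ otherwise. $\square$

We also recover the theorem of [2] from which the proofs in [9] begin.

**Corollary 5.** *Suppose that $E$ is a Banach space, $\sigma,\tau\in\mathcal{PCLSC}(E)$, $\sigma+\tau\ge0$, and $\bigcup_{\lambda>0}\lambda[\operatorname{dom}\sigma-\operatorname{dom}\tau]$ is a closed subspace of $E$. Then $\sigma^*(-z^*)+\tau^*(z^*)\le0$ for some $z^*\in E^*$.*

**Proof.** Apply Theorem 2 on $E\times E$, with $Q(x,y):=y-x$ and $\varphi(x,y):=\sigma(x)+\tau(y)$. $\square$

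**Remark 6.** Baire's theorem is still present, inside Theorem 1(c). We used Theorem 1(c) only through the following linear consequence: if $A\in\mathcal L(X,Y)$ is a surjection between Banach spaces, $\ell$ is linear on $Y$, and $\ell\circ A$ is continuous, then $\ell$ is continuous.

Any proof of Theorem 3 must establish at least this much. Indeed, take $U=V=\mathbb R$, $B=0$ and $f(x,u):=\ell(Ax)$, and let $g$ be the indicator function of $\{(0,0)\}$. Then $h^*(0,0)=0$ and $g^*=0$, so Theorem 3 gives $y^*\in Y^*$ with $f^*(-A^{\mathbf T}y^*,0)=0$. This forces $\ell=-y^*$.

**Remark 7.** The same proof works for Fréchet spaces and continuous linear maps, the setting of [10, Theorem 6]. Let $|\cdot|_n$ be an increasing sequence of seminorms defining the topology of $P$. Take for $Z$ the Fréchet space of all $a$ such that
$$\|a\|_n:=\sum_p|a(p)|\big(1+|p|_n+|\varphi(p)|\big)<\infty\quad\text{for every }n .$$
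The map $a\mapsto\sum_pa(p)\,p$ is continuous from $Z$ into $P$, so $R$ is continuous. In the argument following (2.3), choose $a_n$ with $\|a_n\|_n\le2^{-n}$. Since Theorem 1(b,c) remain valid for Fréchet spaces [8, Theorems 3.6 and 2.11], nothing else changes.
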